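# The Exact Exponent of Explanations by Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consensus-based explanations are the sample-based explanations that no further data can invalidate. So far they have been studied with equality literals. We ask what they cost when literals may be intervals, groups in a taxonomy, or other sets of values, and we answer the question for every finite language of literals. Let $\gamma\ge1$ be the least number such that any $u$ values contain at most $u^\gamma$ of the usable value sets. A sample with $n$ instances and $m$ features has at most $n^\gamma$ explanations, and for fixed languages they can be listed in $O(mn^\gamma)$ time. Our main result is that, whenever $\gamma>1$, monotone reasoning cannot find the most general explanation with a smaller exponent. Monotone real circuits need $n^{\gamma-o(1)}$ gates even to estimate its coverage within a factor $n^{o(1)}$. This bound is unconditional. In contrast, allowing any polynomial approximation factor lowers the exponent.

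## 1 Introduction

Logic-based explainable AI (XAI) aims at explanations whose correctness can be proved. When a classifier is known only through a sample of its behavior, such proofs are hard to obtain, since an unseen point may contradict an explanation that fits all the data. Mencía et al. (2026) identified the explanations that are immune to this problem: those derivable from the sample by consensus. They also showed that an instance has at most $n$ of them in a sample of size $n$, so that a smallest one can be found by listing them all.

These explanations tend to be large. One reason lies in their literals. A feature is either fixed to one value or dropped, and dropping it requires evidence for its entire domain. A sample may well prove that a prediction holds for three consecutive age groups, but equality literals cannot say so. Model-aware XAI addresses this limitation with intervals and sets of values, and seeks an explanation covering as many points as possible (Izza et al. 2024; 2025).

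This paper asks how the choice of literals determines the cost of explaining by consensus. There are two parts to the question: how many explanations a sample can have, and whether a most general one can be found faster than by listing them.

Both parts are governed by one exponent $\gamma$, which can be read off a single feature. We prove the following.

- There are at most $n^\gamma$ explanations, regardless of the number $m$ of features. For $\gamma>1$, some samples have $n^{\gamma-o(1)}$ most general ones (Theorems 1 and 2).
- For fixed languages, all explanations can be listed in $O(mn^\gamma)$ time. For $\gamma>1$, accepting a loss of $n^\delta$ in coverage lowers the exponent by $\Omega(\delta\log(1/\delta))$ (Theorems 3 and 4).
- For every language with $\gamma>1$, monotone real circuits that estimate the best coverage within a factor $n^{o(1)}$ have size $n^{\gamma-o(1)}$ (Theorem 5). This model includes consensus steps, counting tests, and dynamic programs over min, max and addition.

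For example, consider explaining one instance whose features have ten values. The exponent is $1$ with equalities or a taxonomy, about $1.477$ with intervals, and about $2.709$ with arbitrary sets. The results also bear on the original equality literals. With domains of size $q$, a smallest explanation for *every* instance can be found in total time $O(mn^{\log_q(q+1)})$, and monotone circuits need this exponent just to evaluate the best explanation in the sample.

Sections 2 and 3 cover notation and earlier work. Section 4 counts explanations, Section 5 computes them, and Section 6 proves the lower bound. Section 7 concludes.

## 2 Preliminaries

**Basic definitions.** There are $m$ features with finite domains $\mathbb D_i$, each having at least two values. Feature space is $\mathbb F=\mathbb D_1\times\dots\times\mathbb D_m$, and $\kappa$ is a non-constant classifier on $\mathbb F$. A *sample* consists of a set $\mathbb S\subseteq\mathbb F$ of $n$ points and their predictions. An *instance* is a pair $(\mathbf v,c)$ with $\mathbf v\in\mathbb S$ and $c=\kappa(\mathbf v)$. We write $\mathbb S_c$ for the sampled points of class $c$, and only consider classes that occur in the sample.

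**Literal languages.** A *language* for feature $i$ is a family $\Lambda_i$ of nonempty subsets of $\mathbb D_i$ that includes all singletons and $\mathbb D_i$ itself. A set $A\in\Lambda_i$ stands for the literal $x_i\in A$, so choosing $\mathbb D_i$ drops the feature. The *equality language* has no other members. We let $\lambda=\max_i\sum_{A\in\Lambda_i}|A|$, which is a constant for fixed languages.

We identify a conjunction of literals with the *box* $T=A_1\times\dots\times A_m$ of points that satisfy it. The sets $A_i$ are its *sides*, and $|T|$ is its *coverage*. A side is *wide* if it is not a singleton.

**Monotone real circuits.** A monotone real circuit (Pudlák 1997; Haken and Cook 1999) has inputs in $\{0,1\}$. Each gate applies an arbitrary function $\mathbb R^2\to\mathbb R$ that is nondecreasing in both arguments. Constants and unary gates are special cases. The *size* of a circuit is its number of nodes.

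**Sunflowers.** Distinct sets form a *sunflower* if all their pairwise intersections equal one set, the *core*. Every family of more than $w!\,p^w$ sets, each of size at most $w$, contains a sunflower with $p+1$ members (Erdős and Rado 1960).

## 3 Related Work

Rigorous sample-based explanations are studied in (Cooper and Amgoud 2023; Amgoud, Cooper, and Debbaoui 2024; Marques-Silva, Lefebre-Lobaina, and Martinez 2025). Our starting point is (Mencía et al. 2026), which treats the equality language and lists the consensus-based explanations of one instance in $O(n^2m)$ time. Richer literals have been used when the model is available (Ji and Darwiche 2023; Izza et al. 2024; Rocha Filho, da Rocha Neto, and Rocha 2026). The coverage objective follows (Izza et al. 2025). Boxes contained in a relation are also mined as closed patterns (Cerf et al. 2009).

For binary features, the explanations of a class are the subcubes of $\mathbb S_c$. Their maximum number in each dimension is known exactly (Bollobás and Radcliffe 1990; Bollobás and Leader 1990; Simon 2024). The Quine–McCluskey procedure generates them (Quine 1952; McCluskey 1956), and has efficient dense and sparse implementations (Udovenko 2023). The resulting exponent $\log_2 3$ also appears in Czort's algorithm for certificate complexity, as reported in (Aaronson 2003). Thus the binary cases of our counting and listing bounds for a class are essentially known. We extend them to all languages. We know of no earlier matching circuit lower bound for the optimization problem, even in the binary case.

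Our lower bound uses the approximation method (Razborov 1985; Alon and Boppana 1987), which Pudlák (1997) extended to real gates. Its negative examples come from parity contradictions (Tseitin 1968). Deriving monotone lower bounds from such contradictions is the idea behind lifting theorems (Garg et al. 2018), including versions based on sunflowers (de Rezende and Vinyals 2025). Our contribution is a construction that applies these ideas to boxes over any language with no loss in the exponent. Its basic block generalizes the middle-layers function used to obtain many prime implicants (Dunham and Fridshal 1959; Chandra and Markowsky 1978).

Optimal exponents have often been justified by the Strong Exponential Time Hypothesis. Subexponential algorithms for SAT with bounded clause width were reported in late 2026 (OpenAI 2026; see also MIT Hardness Group et al. 2026). Our results use no complexity hypothesis.

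## 4 Counting Consensus-Based Explanations

We first extend consensus to arbitrary languages, and then count the explanations it produces.

### 4.1 Consensus over a Language

A box $T$ is a *consensus* of boxes $T_1,\dots,T_k$ on feature $i$ if its $i$-th side is contained in the union of their $i$-th sides, and each other side is contained in the intersection of the corresponding sides. All sides must belong to the given languages.

**Definition 1** (cbWAXp)**.** *A* consensus-based weak abductive explanation *(cbWAXp) for class $c$ is a box derivable by consensus from the points of $\mathbb S_c$. It is a cbWAXp for the instance $(\mathbf v,c)$ if it also contains $\mathbf v$. In either case, it is* most general *if it has maximum coverage.*

The characterization of Mencía et al. (2026) carries over with essentially their proof.

**Proposition 1.** *For a box $T$, the following are equivalent: (i) $T$ is a cbWAXp for $c$; (ii) $T\subseteq\mathbb S_c$; (iii) every classifier consistent with the sample predicts $c$ throughout $T$.*

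*Proof.* A consensus is contained in the union of its premises, so (i) implies (ii). For the converse, use induction on the number of wide sides. A box with a wide side $A$ is a consensus of the boxes obtained by replacing $A$ with each of its singletons.

Clearly (ii) implies (iii). If (ii) fails, a point of $T\setminus\mathbb S_c$ either has another class in the sample or can be given one, so (iii) fails. □

Hence, in every language, the cbWAXps are exactly the explanations that survive all extensions of the sample. However, an instance may now have more than $n$ of them.

**Example 1.** *Let all domains be $\{0,1,2,3\}$. Suppose that $\mathbb S_c=\{0,1,2\}^m$ and that one point of another class is sampled. With equalities, the point $\mathbf v=(1,\dots,1)$ has only the trivial cbWAXp $\{\mathbf v\}$. With intervals, each side can be $\{1\}$, $\{0,1\}$, $\{1,2\}$ or $\{0,1,2\}$. This gives $4^m$ cbWAXps from $3^m+1$ instances.*

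### 4.2 The Exponent of a Language

We treat two tasks together, by specifying the family $\mathcal A_i$ of *usable* sides of each feature.

- In the *class task*, $\mathcal A_i=\Lambda_i$.
- In the *instance task* for $(\mathbf v,c)$, $\mathcal A_i=\{A\in\Lambda_i: v_i\in A\}$.

From now on, boxes have usable sides unless stated otherwise. The cbWAXps of the task are then the boxes contained in $\mathbb S_c$. In both tasks, every usable side contains a usable singleton.

**Definition 2** (Exponent)**.** *For a family $\mathcal A$ of nonempty subsets of a domain, let $\mathcal A[U]=\{A\in\mathcal A:A\subseteq U\}$. The exponent $\gamma(\mathcal A)$ is the least $\gamma\ge1$ such that $|\mathcal A[U]|\le|U|^\gamma$ for all sets $U$ of values. The exponent of a task is $\gamma=\max_i\gamma(\mathcal A_i)$.*

Table 1 lists common cases. For intervals, the count is largest when $U$ is itself an interval. In a taxonomy, any two sets are nested or disjoint. The sets containing a given value therefore form a chain, and at most $2|U|-1$ sets lie within a nonempty $U$.

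| Language | Instance task (worst value) | Class task |
|---|---|---|
| Equalities | $1$ | $\log_q(q+1)$ |
| A taxonomy | $1$ | at most $\log_2 3$ |
| Intervals | $\max_u\log_u\lfloor (u+1)^2/4\rfloor$ | $\max_u\log_u\binom{u+1}{2}$ |
| All sets | $(q-1)/\log_2 q$ | $\max_u\log_u(2^u-1)$ |

Table 1: Exponents for a domain of size $q$. Maxima range over $2\le u\le q$.

We prove the counting bound with weights, which will be needed in Section 5.2.

**Lemma 1.** *Let $\gamma\ge1$. For each feature $i$, give every nonempty $A\subseteq\mathbb D_i$ a weight $w_i(A)\ge0$, so that $\sum_{\emptyset\ne A\subseteq U}w_i(A)\le|U|^\gamma$ for all $U\subseteq\mathbb D_i$. Then, for every $P\subseteq\mathbb F$,*
$$\sum_{A_1\times\dots\times A_m\subseteq P}\ \prod_{i=1}^m w_i(A_i)\le|P|^\gamma,$$
*where the sum ranges over all products of nonempty sets.*

*Proof.* We use induction on $m$. For $m=0$, both sides equal $|P|\in\{0,1\}$.

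For $m\ge1$, let $P_a=\{\mathbf y:(a,\mathbf y)\in P\}$ and $n_a=|P_a|$. Name the values of the first feature $1,\dots,q$ so that $n_1\ge\dots\ge n_q$, and put $n_{q+1}=0$. A product with first side $A$ lies in $P$ exactly when its remaining factors lie in $\bigcap_{a\in A}P_a$. By induction, the sum is at most
$$\sum_A w_1(A)\,n_{\max A}^\gamma=\sum_{t=1}^q(n_t^\gamma-n_{t+1}^\gamma)\sum_{A\subseteq\{1,\dots,t\}}w_1(A)\le\sum_{t=1}^q(n_t^\gamma-n_{t+1}^\gamma)\,t^\gamma .$$
Summation by parts turns the last expression into $\sum_t\big((tn_t)^\gamma-((t-1)n_t)^\gamma\big)$.

Let $s_t=n_1+\dots+n_t$. The function $z\mapsto(z+n_t)^\gamma-z^\gamma$ is nondecreasing for $z\ge0$, and $(t-1)n_t\le s_{t-1}$. So the $t$-th term is at most $s_t^\gamma-s_{t-1}^\gamma$. These differences add up to $|P|^\gamma$. □

Giving weight one to usable sides and zero to all others, we obtain:

**Theorem 1.** *A task with exponent $\gamma$ has at most $|\mathbb S_c|^\gamma\le n^\gamma$ cbWAXps.*

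### 4.3 Samples with Many Most General Explanations

Suppose that all features have the same usable family $\mathcal A$, with $\gamma=\gamma(\mathcal A)>1$. Choose a set $U$ attaining the exponent, and write
$$\mathcal B=\mathcal A[U],\qquad u=|U|\ge2,\qquad \ell=|\mathcal B|=u^\gamma .$$

For a positive integer $r$, let $b=\ell r$. A box in $U^b$ is *balanced* if each member of $\mathcal B$ occurs exactly $r$ times as a side. Every balanced box has coverage $\nu=\prod_{A\in\mathcal B}|A|^r$. Their number is
$$M=\frac{b!}{(r!)^\ell}\ge\frac{\ell^b}{(b+1)^\ell},\tag{1}$$
because $M$ is the largest of at most $(b+1)^\ell$ multinomial coefficients that add up to $\ell^b$.

Now define
$$G=\big\{\mathbf x\in U^b:\ |\{i:x_i\in V\}|\ge r\,|\mathcal B[V]|\ \text{ for all }V\subseteq U\big\}.$$
A balanced box has $r|\mathcal B[V]|$ sides within each $V$, so it is contained in $G$. Conversely, every large box in $G$ is nearly balanced.

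**Lemma 2.** *There is a constant $C_0>0$, depending only on $U$ and $\mathcal B$, with the following property. If a box $T\subseteq G$ has $m_A$ sides equal to $A$, for each $A\in\mathcal B$, then*
$$\sum_{A\in\mathcal B}|m_A-r|\le C_0\ln(\nu/|T|).$$
*In particular, $|T|\le\nu$, with equality exactly when $T$ is balanced.*

*Proof.* Put $\Delta(V)=\sum_{A\in\mathcal B[V]}(m_A-r)$, so that $\Delta(\emptyset)=\Delta(U)=0$. Given $V$, choose a point of $T$ that avoids $V$ in every side not contained in $V$. This point belongs to $G$, which shows that $\Delta(V)\ge0$.

For $t>0$, form a random set $V$ by including each value of $U$ independently with probability $e^{-t}$. Computing the expectation of $\Delta(V)$ in two ways gives
$$\sum_{\emptyset\ne V\subsetneq U}e^{-t|V|}(1-e^{-t})^{u-|V|}\Delta(V)=\sum_{A\in\mathcal B}(m_A-r)\big(e^{-t|A|}-e^{-t}\big).$$
The terms $e^{-t}$ on the right cancel because $\sum_A(m_A-r)=0$.

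Divide by $t$ and integrate, using Frullani's identity $\int_0^\infty(e^{-t}-e^{-kt})\,dt/t=\ln k$. The result is
$$\sum_{\emptyset\ne V\subsetneq U}\mu_V\,\Delta(V)=\ln(\nu/|T|),\qquad \mu_V=\int_0^\infty e^{-t|V|}(1-e^{-t})^{u-|V|}\,\frac{dt}{t}.$$
Each $\mu_V$ is positive and finite, since $0<|V|<u$.

By Möbius inversion, $m_A-r=\sum_{V\subseteq A}(-1)^{|A\setminus V|}\Delta(V)$. Hence $|m_A-r|\le\sum_V\Delta(V)$, and we may take $C_0=\ell/\min_V\mu_V$. □

**Theorem 2.** *For every usable family with exponent $\gamma>1$, there are arbitrarily large samples with $n^\gamma/(\log n)^{O(1)}$ most general cbWAXps.*

*Proof.* Take $\mathbb S=U^b$ and $\mathbb S_c=G$, and give the remaining points another class. Such points exist: some $V\in\mathcal B$ is a proper subset of $U$, and a point avoiding $V$ is not in $G$. In the instance task, $\mathbf v$ lies in every box, and therefore in $G$. By Lemma 2, the most general cbWAXps are the balanced boxes. Since $n^\gamma=\ell^b$, the claim follows from (1). □

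## 5 Computing Most General Explanations

For $P\subseteq\mathbb F$, let $\mathrm{opt}(P)$ be the largest coverage of a box contained in $P$, or $0$ if there is none. Running times refer to a word RAM.

### 5.1 Enumeration

We apply consensus one feature at a time, as in implementations of the Quine–McCluskey procedure (Udovenko 2023). Lemma 1 bounds the intermediate results as well as the final ones.

**Theorem 3.** *All cbWAXps of a task with exponent $\gamma$ can be listed in $O(\lambda mn^\gamma)$ time. With the exponent of the class task, the same total time suffices to find a most general cbWAXp, and one with the fewest features, for every instance of the sample.*

*Proof.* Let $P=\mathbb S_c$. An *item of level $j$* is a product
$$A_1\times\dots\times A_j\times\{x_{j+1}\}\times\dots\times\{x_m\}\subseteq P,\qquad A_i\in\mathcal A_i .$$
Its *prefix* is $(A_1,\dots,A_j)$ and its *suffix* is $(x_{j+1},\dots,x_m)$. The singletons in the suffix need not be usable. Level $0$ consists of the points of $P$, and level $m$ consists of the cbWAXps. The family of all singletons has exponent one, so each level has at most $|P|^\gamma$ items by Lemma 1.

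To construct level $j$, group the items of level $j-1$ that agree outside feature $j$. Let $W$ be the set of values that feature $j$ takes in a group. For each $A\in\mathcal A_j[W]$, create the item with $j$-th side $A$, and link it to the $|A|$ members of the group whose union it is. This creates every item of level $j$ exactly once, with $O(\lambda)$ work per group.

Items are stored as pairs of integer identifiers for their prefix and suffix. The suffixes of all points are numbered in advance, from right to left, by radix sorting pairs consisting of a value and a shorter suffix. Radix sorting also forms the groups and numbers the new prefixes consecutively. Each level thus takes $O(\lambda|P|^\gamma)$ time. A final item is written out in $O(m)$ time by following links.

For the second claim, observe that a point lies in a final box exactly when a path of links connects them. Traverse the levels backwards, passing to each item the best final box reachable from it, under either criterion. Finally, repeat for all classes and use $\sum_c|\mathbb S_c|^\gamma\le n^\gamma$. □

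For the equality language, Theorem 3 explains the whole sample in $O(\lambda mn^{1.585})$ time. Applying the bound of Mencía et al. (2026) to each instance gives $O(mn^3)$.

### 5.2 Approximation

A large box contains many slightly smaller ones. If any of these is acceptable, most prefixes can be discarded.

**Theorem 4.** *Fix $\gamma>1$ and a bound $q$ on the domain sizes. There is $c_1>0$ such that, for every sufficiently small fixed $\delta>0$, a randomized algorithm returns a cbWAXp in expected time*
$$O\big(\lambda m\,n^{\gamma-c_1\delta\ln(1/\delta)}\big).$$
*With probability at least $1/2$, its coverage is at least $\mathrm{opt}(\mathbb S_c)^{1-\delta}\ge\mathrm{opt}(\mathbb S_c)/n^\delta$.*

*Proof.* Let $k=\lceil4\log_2(q)/\delta\rceil$, and run the algorithm of Theorem 3 with one change. Whenever a new prefix ends in a wide side and has a multiple of $k$ wide sides, toss an independent coin. Keep the prefix and its items with probability $k^{-1/2}$, and discard them otherwise. Return the largest surviving final box. Boxes without wide sides always survive.

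*Running time.* Put $\tau=k^{-1/(2k)}$. An item with $d$ wide sides survives with probability $k^{-\lfloor d/k\rfloor/2}\le\sqrt k\,\tau^d$. Give usable singletons weight one and usable wide sides weight $\tau$. For $|U|\ge2$, the total weight within $U$ is at most
$$\tau|U|^\gamma+(1-\tau)|U|\le(1-\eta)|U|^\gamma\le|U|^{\gamma-\eta/\ln q},$$
where $\eta=(1-\tau)(1-2^{1-\gamma})=\Theta(\delta\ln(1/\delta))$. For small $\delta$, the last exponent is at least one. By Lemma 1, each level has at most $\sqrt k\,n^{\gamma-\eta/\ln q}$ surviving items in expectation. Processing a level with $N$ surviving items takes $O(\lambda(N+n))$ time.

*Coverage.* Imagine all coins tossed in advance, and let $T$ be a cbWAXp with $d$ wide sides. We construct a surviving box $T'\subseteq T$ by shrinking some wide sides to fixed usable singletons.

Cut the wide sides, in feature order, into runs of $k+1$ and a remainder of at most $k$. We process the runs in order, always leaving a multiple of $k$ wide sides behind. In the next run there are $k+1$ ways to shrink exactly one side. Each encounters exactly one coin, at the last wide side it keeps in the run. These coins belong to distinct prefixes and have not been examined before. If one of them is favorable, take that option. Otherwise shrink the whole run, which encounters no coin.

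The expected number of sides shrunk in a run is at most $1+ke^{-\sqrt k}\le2$. If the remainder has exactly $k$ sides, shrink one of them too. In total, at most $2d/k$ sides are shrunk in expectation.

Each shrinking divides coverage by at most $q$, and $d\le\log_2|T|$. So the expectation of $\log_2(|T|/|T'|)$ is at most $(\delta/2)\log_2|T|$. By Markov's inequality, $|T'|\ge|T|^{1-\delta}$ with probability at least $1/2$. Apply this to a most general $T$. □

## 6 A Matching Lower Bound

Theorem 2 shows that listing explanations is expensive. It leaves open whether one best explanation could be found faster, by sharing work between candidates. We now rule this out for monotone computation.

### 6.1 The Model

Fix the sampled points $\mathbb S$ and the usable sides. A circuit has one input for each point of $\mathbb S$, indicating whether that point has class $c$. Its input is thus a set $P\subseteq\mathbb S$.

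**Definition 3** ($\rho$-estimator)**.** *For $\rho\ge1$, a* $\rho$-estimator *is a monotone real circuit $E$ such that $\mathrm{opt}(P)/\rho\le E(P)\le\mathrm{opt}(P)$ for all $P\subseteq\mathbb S$.*

The circuit may depend arbitrarily on $\mathbb S$, so preprocessing the unlabeled points is free. In the instance task, requiring correctness only when $\mathbf v\in P$ would save at most one gate, which sets the output to zero otherwise.

Monotonicity is a natural restriction here, since additional points of class $c$ never invalidate a cbWAXp. A consensus step is a conjunction. The test of Mencía et al. (2026), which counts the class-$c$ points in a box and compares the count with its coverage, uses additions and a threshold. Our algorithms fit the model too.

**Proposition 2.** *Every $\mathbb S$ has a $1$-estimator of size $O(\lambda mn^\gamma)$. Under the assumptions of Theorem 4, it has an $n^\delta$-estimator of size $O(\lambda m\,n^{\gamma-c_1\delta\ln(1/\delta)}\log n)$.*

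*Proof.* Construct the items of Theorem 3 for the set $\mathbb S$. Represent each item of positive level by the conjunction of the items from which it was formed. This gate is true exactly when the item lies in $P$. Output the largest coverage of a true final item, or zero if there is none.

For the second claim, combine $\lceil\gamma\log_2n\rceil+2$ independent runs of Theorem 4. There are at most $n^\gamma$ boxes $T\subseteq\mathbb S$. With probability at least $3/4$, each contains a surviving box of coverage at least $|T|^{1-\delta}$. With probability at least $1/2$, the total size is at most twice its expectation. Some outcome has both properties. □

For the lower bound, we return to the notation of Section 4.3. Fix an integer $K\ge2$ and let $\mathbb S=U^m$ with $m=Kb$. We regard a point as $K$ *blocks* $(\mathbf x^1,\dots,\mathbf x^K)$, each in $U^b$.

The plan is to describe a box in each block by a few of its points. Deleting points from $G^K$ will then impose constraints between the descriptions of different blocks.

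### 6.2 Views of a Box

For each $j\in U$, fix a bijection $\mathrm{rk}_j:U\to\{0,\dots,u-1\}$ with $\mathrm{rk}_j(j)=0$. For $\mathbf x\in U^b$, let $h_j(\mathbf x)=\sum_i\mathrm{rk}_j(x_i)$.

The *$j$-view* $\pi_j(T)$ of a box $T\subseteq U^b$ is its unique point minimizing $h_j$. The $i$-th side of $T$ contains $j$ exactly when the $i$-th coordinate of $\pi_j(T)$ is $j$. Hence the $u$ views determine the box.

For all balanced boxes, $h_j(\pi_j(T))$ has the same value
$$\omega_j=r\sum_{A\in\mathcal B}\min_{a\in A}\mathrm{rk}_j(a).$$
Put $R=\lceil uC_0\ln\rho\rceil$, and call a point *$j$-low* if $h_j(\mathbf x)\le\omega_j+R$. Let $H$ be the size of a Hamming ball of radius $2R$ in $U^b$.

**Lemma 3.** *There are a nonempty family $\mathcal T$ of at least $M/H^u$ balanced boxes and maps $\mathrm{dec}_j:U^b\to U^b$, for $j\in U$, such that:*

1. *if $T\in\mathcal T$ and $\mathbf x\in T$ is $j$-low, then $\mathrm{dec}_j(\mathbf x)=\pi_j(T)$;*
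2. *if $T\subseteq G$ is any box with $|T|\ge\nu/\rho$, then $\pi_j(T)$ is $j$-low for every $j$.*

*Proof.* Greedily color $U^b$ with $H$ colors so that distinct points within distance $2R$ have different colors. By the pigeonhole principle, at least $M/H^u$ balanced boxes have the same tuple of colors on their views. Let $\mathcal T$ consist of these boxes. Any two of their $j$-views are equal or more than $2R$ apart. Define $\mathrm{dec}_j(\mathbf x)$ to be a nearest $j$-view of a member of $\mathcal T$, breaking ties in a fixed way.

In part 1, each coordinate where $\mathbf x$ differs from $\pi_j(T)$ increases $h_j$ by at least one. So their distance is at most $R$, and $\pi_j(T)$ is the unique nearest view.

In part 2, Lemma 2 gives
$$h_j(\pi_j(T))-\omega_j=\sum_A(m_A-r)\min_{a\in A}\mathrm{rk}_j(a)\le uC_0\ln\rho\le R.\qquad\square$$

### 6.3 Two Families of Samples

A *slot* is a pair $(g,j)$ consisting of a block $g\in\{1,\dots,K\}$ and a value $j\in U$. There are $w=Ku$ slots. A *record* is a partial function from slots to $U^b$, regarded as a set of slot–value pairs. It is *full* if it assigns every slot. Each point $\mathbf x\in G^K$ has the record
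$$\alpha_{\mathbf x}=\big\{\big((g,j),\mathrm{dec}_j(\mathbf x^g)\big):\ \mathbf x^g\text{ is }j\text{-low}\big\}.$$

**Positive samples.** Choose $\mathbf T=(T_1,\dots,T_K)$ uniformly from $\mathcal T^K$, and let $P_{\mathbf T}=T_1\times\dots\times T_K$. Then $\mathrm{opt}(P_{\mathbf T})=\nu^K$. Let $\alpha_{\mathbf T}$ be the full record assigning $\pi_j(T_g)$ to $(g,j)$. By Lemma 3(1),
$$\mathbf x\in P_{\mathbf T}\ \Longrightarrow\ \alpha_{\mathbf x}\subseteq\alpha_{\mathbf T}.\tag{2}$$

**Negative samples.** Join two slots by an edge whenever they belong to different blocks. Give one slot charge $1$ and all other slots charge $0$. A *tag* for a slot assigns a bit to each incident edge, with sum congruent to the charge modulo two.

A random *tagging* $y$ gives every slot–value pair an independent, uniformly chosen tag for its slot. A record is *$y$-consistent* if the tags of any two of its pairs with adjacent slots agree on the common edge. Subsets of consistent records are consistent. No full record is consistent: summing its tags would count each edge twice, whereas the total charge is odd. Define
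$$P_y=\{\mathbf x\in G^K:\ \alpha_{\mathbf x}\text{ is }y\text{-consistent}\}.$$

**Lemma 4.** *For every tagging $y$, $\mathrm{opt}(P_y)<\nu^K/\rho$.*

*Proof.* Suppose that a box $T_1\times\dots\times T_K\subseteq P_y$ has coverage at least $\nu^K/\rho$. Each $T_g$ lies in $G$, and so has coverage at most $\nu$. Consequently each has coverage at least $\nu/\rho$. By Lemma 3(2), every view $\pi_j(T_g)$ is $j$-low.

The full record assigning $\mathrm{dec}_j(\pi_j(T_g))$ to $(g,j)$ is inconsistent. Hence its tags disagree at two slots $(g,j)$ and $(g',j')$ with $g\ne g'$. The box contains a point whose blocks $g$ and $g'$ are $\pi_j(T_g)$ and $\pi_{j'}(T_{g'})$. The record of that point contains both disagreeing pairs. Thus the point is not in $P_y$, a contradiction. □

Call a record *small* if its unassigned slots meet at least two blocks, and *large* otherwise. The empty record is small, and so is every subset of a small record. Put $\sigma=2^{-w^2}$.

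**Lemma 5.**

1. *A fixed large record is contained in $\alpha_{\mathbf T}$ with probability at most $|\mathcal T|^{-(K-1)}$.*
2. *Let $\beta\subseteq\alpha$ be small records. Conditional on any tags for $\beta$ that make it consistent, $\alpha$ is $y$-consistent with probability at least $\sigma$.*

*Proof.* A large record specifies all views in at least $K-1$ blocks. It therefore leaves at most one choice of $T_g$ in each of them. This proves part 1.

For part 2, we exhibit a consistent choice of tags for $\alpha\setminus\beta$. On edges to slots of $\beta$, copy the existing bits. On edges between two new slots, use zero. Since $\alpha$ is small, every new slot has an edge to a slot that $\alpha$ leaves unassigned. Use such edges to obtain the required parity. There are at most $w$ new pairs, each with at most $2^w$ possible tags, so this choice has probability at least $\sigma$. □

### 6.4 Approximating a Circuit

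We now show that a small circuit cannot separate the two families.

**Proposition 3.** *Every $\rho$-estimator for $U^{Kb}$ has size at least $|\mathcal T|^{K-1}/m^{O(1)}$. The hidden constant depends only on $K$, $u$ and $\ell$.*

*Proof.* Set
$$p=\big\lceil\sigma^{-1}\ln(w\ell^m/\sigma)\big\rceil=O(m),\qquad L=w!\,p^w=m^{O(1)}.$$
Suppose that a $\rho$-estimator $E$ has size $s$, with $sL^2<|\mathcal T|^{K-1}$. Put $\theta=\nu^K/\rho$. Then $E(P_{\mathbf T})\ge\theta$ for every $\mathbf T$, while $E(P_y)<\theta$ for every $y$ by Lemma 4.

A *table* $F$ is a set of small records, including the empty one, with a real value attached to each. If a record is inserted more than once, we retain its largest value. Define

- $F^+(\mathbf T)$ as the largest value of a record of $F$ contained in $\alpha_{\mathbf T}$;
- $F^-(y)$ as the largest value of a $y$-consistent record of $F$.

We assign to each node a table with at most $L$ records, independently of $\mathbf T$ and $y$. Apart from certain exceptional events, $F^+(\mathbf T)$ will be at least the value of the node on $P_{\mathbf T}$, and $F^-(y)$ will be at most its value on $P_y$.

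*Inputs.* For the input $\mathbf x$, insert the empty record with value $0$. If $\mathbf x\in G^K$ and $\alpha_{\mathbf x}$ is small, also insert $\alpha_{\mathbf x}$ with value $1$. The inequality for $F^-$ always holds. By (2), the inequality for $F^+$ holds unless $\alpha_{\mathbf x}$ is large and contained in $\alpha_{\mathbf T}$. Call this event a *positive exception*.

*Gates.* Suppose a gate applies $\varphi$ to nodes with tables $F_1$ and $F_2$. Consider every record $\alpha_1$ of $F_1$ and every record $\alpha_2$ of $F_2$, with values $a_1$ and $a_2$. If $\alpha_1\cup\alpha_2$ is a small record, insert it with value $\varphi(a_1,a_2)$. This gives a table $F$ with at most $L^2$ records.

If a union is $y$-consistent, so are both its parts. Since $\varphi$ is monotone,
$$F^-(y)\le\varphi\big(F_1^-(y),F_2^-(y)\big).$$
The records attaining $F_1^+(\mathbf T)$ and $F_2^+(\mathbf T)$ both lie in $\alpha_{\mathbf T}$, so their union is a record. Therefore
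$$F^+(\mathbf T)\ge\varphi\big(F_1^+(\mathbf T),F_2^+(\mathbf T)\big),$$
unless one of the unions is a large record contained in $\alpha_{\mathbf T}$. Call this a positive exception too. By Lemma 5(1), each node has a positive exception with probability at most $L^2|\mathcal T|^{-(K-1)}$.

*Reducing a table.* While $F$ has more than $L$ records, it contains a sunflower with $p+1$ members. Choose $p$ of them that strictly contain the core $\beta$. Remove one with the least value among these $p$, and insert $\beta$ with that value. This decreases the total size of the records, so it happens at most $wL^2$ times per gate.

Such a step never decreases $F^+(\mathbf T)$. It can increase $F^-(y)$ only if $\beta$ is $y$-consistent and none of the $p$ chosen records is. Call this event a *negative exception*. Outside $\beta$, the chosen records have no slot–value pair in common. Conditional on the tags of $\beta$, their consistency events are therefore independent. By Lemma 5(2), the exception has probability at most $(1-\sigma)^p$.

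*The output.* By induction over the circuit, the inequality for $F^+$ holds at every node when there is no positive exception. Likewise, the inequality for $F^-$ holds at every node when there is no negative exception.

Since $sL^2<|\mathcal T|^{K-1}$, some $\mathbf T$ has no positive exception. The output table $F$ therefore contains a small record of value at least $\theta$. By Lemma 5(2) with $\beta=\emptyset$, this record is $y$-consistent with probability at least $\sigma$. Whenever it is, $F^-(y)\ge\theta>E(P_y)$, so a negative exception has occurred.

On the other hand, $sL^2<|\mathcal T|^{K-1}\le\ell^m$. So the probability of any negative exception is at most
$$swL^2(1-\sigma)^p<w\ell^me^{-\sigma p}\le\sigma .$$
This is a contradiction. □

Choosing the number of blocks yields the main result.

**Theorem 5.** *Let all features have the same usable family, with exponent $\gamma>1$, and let $U$ attain that exponent. There are constants $C,\delta_0>0$ such that, for each fixed $0<\delta<\delta_0$ and all sufficiently large $m$, every $n^\delta$-estimator for $\mathbb S=U^m$ has size at least*
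$$n^{\gamma-C\sqrt{\delta\ln(1/\delta)}}.$$
*Consequently, for every $\rho=n^{o(1)}$ with $\rho\ge1$, the least size of a $\rho$-estimator for $U^m$ is $n^{\gamma\pm o(1)}$.*

*Proof.* Let $K=\lceil(\delta\ln(1/\delta))^{-1/2}\rceil$, and let $b$ be the largest multiple of $\ell$ with $Kb\le m$. Fewer than $K\ell$ features are left over. Choose a singleton $\{a\}\in\mathcal B$, and set to zero all inputs whose leftover coordinates are not all $a$. The resulting circuit is a $\rho$-estimator for $U^{Kb}$, with $\rho=u^{\delta m}$.

Put $\xi=3uC_0K\delta\ln u$. Then $\xi=\Theta\big(\sqrt{\delta/\ln(1/\delta)}\big)$. For small $\delta$ we have $K\ge2$ and $\xi<1$, and for large $m$ we have $2R\le\xi b$. Hence
$$H\le\sum_{i\le\xi b}\binom bi u^i\le(eu/\xi)^{\xi b}.$$
By (1), Lemma 3 and Proposition 3, the size $s$ of the circuit satisfies
$$\log_n s\ge\Big(1-\frac1K\Big)\gamma-u\,\xi\log_u\frac{eu}{\xi}-o(1).$$
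Both $1/K$ and $\xi\log(eu/\xi)$ are $O\big(\sqrt{\delta\ln(1/\delta)}\big)$, which proves the first claim.

If $\rho=n^{o(1)}$, the first claim applies for every small fixed $\delta$, giving size $n^{\gamma-o(1)}$. Proposition 2 supplies the matching upper bound, since $m=\log_un$. □

For the equality language with domains of size $q$, an explanation that drops $d$ features has coverage $q^d$. Unary monotone gates convert between the two quantities, so we obtain:

**Corollary 1.** *Fix $q\ge2$, and consider exhaustive samples with domains of size $q$ and equality literals. The least size of a monotone real circuit computing the largest number of features dropped by a cbWAXp of a given class is $n^{\log_q(q+1)\pm o(1)}$.*

For $q=2$, this is the problem of determining the length of a shortest implicant from a truth table. The base $3$ of the Quine–McCluskey procedure is thus optimal among monotone real circuits, even though only one number is requested.

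## 7 Conclusions

The cost of explaining by consensus is determined by how many usable literals fit within a set of values. The resulting exponent gives the maximum number of explanations, the time needed to list them, and the monotone circuit complexity of evaluating the best one. For a single instance, taxonomies preserve the linear bound of equality literals. Intervals keep the number of explanations at most quadratic, however finely the features are discretized. Arbitrary sets raise the exponent to about $q/\log_2q$.

Two questions remain open. First, Theorem 5 concerns monotone circuits, and does not exclude faster algorithms that use subtraction or branch on the labels. Extending it to general Boolean circuits would give a superlinear lower bound for a problem in P, which is a long-standing open problem. Second, an approximation factor $n^\delta$ lowers the monotone exponent by at least $\Omega(\delta\log(1/\delta))$ and at most $O\big(\sqrt{\delta\log(1/\delta)}\big)$. We have not determined the exact rate.
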